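\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\half}{\tfrac12}
\newcommand{\al}[1]{\textsf{#1}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}#2}}\end{center}}

\title{Sharp average bounds for second-order optimality\\ without function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gratton and Toint proposed an algorithm, \al{ASTR2}, which uses no function
values, and bounded the sum $S$ of the cubes of its truncated second-order
optimality measures. We determine how far such a bound can be improved. Let
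$L\ge1$ be a Lipschitz constant of the Hessian and $D$ a bound on the initial
optimality gap. We give a deterministic algorithm which uses only gradients and
Hessians, knows neither $L$ nor $D$, and ensures
$S=\calO(L^2D+\log^{4/3}(2L))$. Univariate examples show that no deterministic
algorithm without function values can replace the cube by a smaller power, or
reduce the order of the term $L^2D$, or keep that term and reduce the order of
the other. For randomized algorithms and bounds in expectation, the best term
that can accompany $\calO(L^2D)$ is of order $\log^{6/5}(2L)$. With function
values, $\log(2L)$ suffices. We also show that \al{ASTR2} may never approach
second-order optimality if its scaling exponent $\nu$ exceeds $1/2$, and that a
standard trust-region method misses the average bound by exactly a logarithmic
factor.
\end{abstract}

\section{Introduction}

What exactly is lost, in the search for second-order points, by never
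evaluating the objective function? The question is prompted by \cite{GT}, where
an Objective-Function-Free Optimization (OFFO) method called \al{ASTR2} is
analyzed. Theorem~3.3 of that paper states that a truncated second-order
measure $\hphi$ satisfies
\begin{equation}\label{avg}
\frac1{k+1}\sum_{j=0}^k\hphi(x_j)^3\le\frac{\kappa}{k+1}\qquad(k\ge0),
\end{equation}
where $\kappa$ depends in a complicated way on problem constants which the
method does not know. Its authors conclude that function values are not needed
for efficiency. They also ask whether trust-region and regularization methods
enjoy a bound in average such as \eqref{avg}.

We find the best form of \eqref{avg} for OFFO algorithms, up to constant
factors. Let $L\ge1$ be a Lipschitz constant of the Hessian and $D$ a bound on
the initial optimality gap. We construct a deterministic OFFO algorithm without
any problem-dependent input, for which
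\begin{equation}\label{best}
\kappa=\calO\big(L^2D+\log^{4/3}(2L)\big),
\end{equation}
the average being taken over \emph{all} evaluation points. We then prove that,
for every deterministic OFFO algorithm and already in one variable, the cube in
\eqref{avg} and the term $L^2D$ are unimprovable, and that a bound with this
leading term must contain a second term of order $\log^{4/3}(2L)$.
Randomization lowers the exponent $4/3$ to exactly $6/5$, for bounds in
expectation, while function values allow the exponent one. Thus \emph{function
values are not needed to obtain the leading term $L^2D$, but they provably
lower the cost of not knowing $L$ and $D$}.

Two further examples place existing methods on this scale. The constant of
\al{ASTR2} is superlinear in $D$ when its scaling exponent $\nu$ is at most
$\half$. It is infinite when $\nu>\half$, so that \cite[Theorem~3.3]{GT} does
not hold on all of its stated range $\nu\in(0,1)$. For the trust-region method
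which doubles or halves its radius, the worst-case average is of order
$(\log k)/k$. For that method, the question of \cite{GT} therefore has a
negative answer.

Among OFFO methods, the closest to ours is the regularization algorithm of
\cite{GJT}. It has the optimal orders in the accuracy for the best iterate,
assuming also that the Hessian is bounded below, but its constants are
superlinear in $D$ and superquadratic in $L$. The count $L^2D\epsilon^{-3}$ for
reaching curvature at least $-\epsilon$ is that of cubic regularization with
known $L$ \cite{NP}, and is matched by a lower bound in a dimension that grows
with $1/\epsilon$ \cite{Arj}. Sharp dependence on $L$ and $D$ is obtained for a
parameter-free cubic Newton method in \cite{FMT}; we know of no earlier
deterministic result of this kind for second-order points without function
values. Our lower bounds use an idea of \cite{CBS}, extended to higher
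smoothness in \cite{ZS}: increases of the objective can be hidden between the
evaluation points. Those papers treat first-order points and known constants.
Measuring the cost of unknown constants by lower bounds follows \cite{CH},
which deals with stochastic convex problems.

Section~\ref{algo-s} describes the new algorithm and Section~\ref{upper-s}
analyzes it. The lower bounds are proved in Section~\ref{lower-s}.
Section~\ref{other-s} contains the examples for existing methods, and
Section~\ref{concl-s} concludes.

\section{A probed regularization algorithm}\label{algo-s}

\subsection{Cumulative optimality measures}

We minimize $f:\R^n\to\R$ from $x_0=0$, and denote its gradient and Hessian by
$g(x)$ and $H(x)$. For $L\ge1$ and $D>0$, we write $f\in\calF(L,D)$ when
\begin{description}
\item[AS.1:] $f$ is of class $C^2$;
\item[AS.2:] $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$;
\item[AS.3:] $f(x)\ge f(x_0)-D$ for all $x\in\R^n$.
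\end{description}
Unlike \cite{GT}, we do not require a Lipschitz continuous gradient, although
all our examples have one. The measure used in \cite{GT} is
\[
\phi(x)=\max_{\|d\|\le1}-\big(g(x)^Td+\half d^TH(x)d\big),
\qquad \hphi(x)=\min[1,\phi(x)].
\]
(Truncating at another level $\xi\ge1$ changes $\hphi$ by a factor at most
$\xi$.) If $\lambda^-(x)=\max[0,-\lambda_{\min}(H(x))]$, then
\begin{equation}\label{phi-lambda}
\half\lambda^-(x)\le\phi(x)\le\|g(x)\|+\half\lambda^-(x).
\end{equation}
Our upper bound holds for the stronger measure
$\chi(x)=\min\big[1,\max[\|g(x)\|^{1/2},\lambda^-(x)]\big]$, which satisfies
\begin{equation}\label{chi-dom}
\hphi(x)\le\tfrac32\chi(x)\quad\text{and}\quad
\min[1,\|g(x)\|]^{3/2}\le\chi(x)^3.
\end{equation}

An \emph{OFFO algorithm} generates an infinite sequence $x_0,x_1,\ldots$ of
evaluation points, each a function of the gradients and Hessians at the
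previous ones. A randomized algorithm also depends, measurably, on a random
seed. We set
\[
S=\sum_{k=0}^\infty\hphi(x_k)^3,
\]
so that \eqref{avg} holds for all $k$ if and only if $S\le\kappa$. We treat the
deterministic and randomized cases together, using
\begin{equation}\label{exps}
(\beta,\alpha)=\big(\tfrac12,\tfrac43\big)\ \text{(deterministic)},\qquad
(\beta,\alpha)=\big(\tfrac13,\tfrac65\big)\ \text{(randomized)}.
\end{equation}
In both cases $\alpha=2/(2-\beta)$. Finally, we write $\ell=\log_2(2L)$.

\subsection{The \al{PAR2} algorithm}

The building block is a run of cubic regularization with a fixed weight
$\sigma$. Each step is probed at $m$ points, and the run has a budget $b$.

\algo{Algorithm 2.1: \al{Walk}$(\sigma,m,b)$}{
\begin{description}
\item[Step 0: Initialization.] Set $y=x_0$ and $v=0$.
\item[Step 1: Step computation.] With $g=g(y)$ and $H=H(y)$, let $s$ be a
global minimizer of $g^Ts+\half s^THs+\sigma\|s\|^3$.
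\item[Step 2: Probing.] In the deterministic version, use the nodes
$t=1/m,2/m,\ldots,1$. In the randomized version, use $t=1$ and $m-1$ new
independent uniform nodes in $(0,1)$. Evaluate the derivatives at the $m$
points $y+ts$. Return \emph{alarm} unless every node satisfies
\begin{equation}\label{test}
\|g(y+ts)-g-tHs\|\le\half\sigma\|s\|^2
\quad\text{and}\quad\|H(y+ts)-H\|\le\sigma\|s\|.
\end{equation}
\item[Step 3: Update.] Replace $y$ by $y+s$ and $v$ by $v+(\sigma\|s\|)^3$.
If $v>b$, return \emph{pass}. Otherwise go to Step~1.
\end{description}}

\algo{Algorithm 2.2: \al{PAR2} (Probed Adaptive Regularization)}{
\begin{description}
\item[Step 0: Initialization.] Evaluate the derivatives at $x_0$ and set $J=0$.
\item[Step 1: Start round $J$.] Set $a=0$ and $i=\lfloor2^{(2-\beta)J}\rfloor$.
\item[Step 2: Walk.] Set $j=\min[J,i-a]$ and call
\al{Walk}$(2^{i-j},m_j,4^{J-j})$, where
\[
m_j=\lceil2^{j/2}\rceil\quad\text{or}\quad
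m_j=1+\big\lceil3(1+\min[j,J-j])\,2^{j/3}\big\rceil
\]
in the deterministic or randomized version, respectively.
\item[Step 3: Update.] After an alarm, set $a=i-j+1$. After a pass, decrease
$i$ by one. If $a\le i$, go to Step~2. Otherwise increase $J$ by one and go to
Step~1.
\end{description}}

Some comments may help the reader.
\begin{enumerate}
\item The sequence $\{x_k\}$ consists of $x_0$ and all points evaluated in all
walks. A walk need not return, and we will see that, almost surely, one of them
does not.
\item During round $J$, the interval $[a,i]$ holds the remaining candidates for
$\lceil\log_2L\rceil$. An alarm proves that $L>\sigma$. A deterministic pass
refutes the hypothesis that $L\le2^i$ and $D\le4^{J-i}/3$.
\item Testing that hypothesis with $\sigma=2^i$ would add about $4^J$ to $S$.
We instead divide $\sigma$ by $2^j$. This lengthens a step along negative
curvature by $2^j$ and multiplies its decrease by $4^j$, yet only about
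$2^{\beta j}$ probes are needed to check it. The saving allows a round to
examine $2^{(2-\beta)J}$ candidates at a total cost of order $4^J$.
\end{enumerate}

\section{Complexity of \al{PAR2}}\label{upper-s}

A global minimizer in Step~1 of \al{Walk} satisfies $(H+3\sigma\|s\|I)s=-g$
with $H+3\sigma\|s\|I$ positive semidefinite (see \cite{NP} or
\cite[Theorem~3.1]{CGT11}). Its model value is also at most that of the zero
step. Hence
\begin{equation}\label{step}
\|g+Hs\|=3\sigma\|s\|^2,\qquad\lambda^-(y)\le3\sigma\|s\|,\qquad
g^Ts+\half s^THs\le-\sigma\|s\|^3.
\end{equation}
By the \emph{cost} of a set of evaluations we mean the sum of $\chi^3$ over
them. We first bound the cost of a round, without using AS.2 or AS.3.

\begin{lemma}\label{cost}
Round $J$ costs at most $3000\cdot4^J$, whether or not it ends.
\end{lemma}

\begin{proof}
Consider one walk. Since $i-j\ge a\ge0$ and $j\le J$, we have $\sigma\ge1$ and
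$b\ge1$. Its first step costs at most $m$, as does its last step if there is
one. Take any other step $s$, from $y$, with predecessor $s_-$, and let
$\tau=\sigma\|s\|$ and $\tau_-=\sigma\|s_-\|$. Both steps satisfy \eqref{test}.
Applying \eqref{test} at $t=1$ and \eqref{step} to $s_-$ gives
$\|g(y)\|\le\frac72\sigma\|s_-\|^2\le\frac72\tau_-^2$. Because
$g+tHs=(1-t)g+t(g+Hs)$, each node $t$ of the step $s$ satisfies
\[
\|g(y+ts)\|\le\max\big[\tfrac72\tau_-^2,3\tau^2\big]+\half\tau^2
\le4\max[\tau_-,\tau]^2
\quad\text{and}\quad\lambda^-(y+ts)\le4\tau.
\]
This step therefore costs at most $64m(\tau_-^3+\tau^3)$. The sum of $\tau^3$
over all steps other than a last one is at most $b$. So the walk costs at most
$2m+128mb\le130mb$.

We now count the walks. An alarm makes $i-a$ equal to $j-1$, and a pass lowers
$i-a$ by one. Each value $j<J$ is therefore used at most once in the round. The
value $j=J$ is used at most once for each $i$, hence at most
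$2\cdot2^{(2-\beta)J}$ times. Moreover $m_J\le5\cdot2^{\beta J}$ and
$m_j\le5(j+1)2^{j/2}$. The round thus costs at most
\[
130\cdot4^J\Big(10+5\sum_{j\ge0}(j+1)2^{-3j/2}\Big)\le130\cdot22\cdot4^J.
\qedhere
\]
\end{proof}

The next lemma explains what the two outcomes of a walk reveal.

\begin{lemma}\label{outcome}
Let $f\in\calF(L,D)$ and consider \al{Walk}$(\sigma,m,b)$.
\begin{itemize}
\item[(i)] If $\sigma\ge L$, no alarm occurs.
\item[(ii)] Suppose that $L\le2^j\sigma$ and $b\ge3\sigma^2D$. Then the
deterministic walk cannot pass if $m\ge2^{j/2}$, and the randomized walk passes
with probability at most $\exp(-(m-1)2^{-j/3})$.
\end{itemize}
\end{lemma}

\begin{proof}
By AS.2, the left-hand sides in \eqref{test} are at most $\half L\|s\|^2$ and
$L\|s\|$. This gives (i).

For (ii), call a step \emph{deficient} if
\begin{equation}\label{deficient}
f(y)-f(y+s)<\tfrac13\sigma\|s\|^3.
\end{equation}
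A walk which passes without a deficient step lowers $f$ by at least
$v/(3\sigma^2)>D$, contradicting AS.3. A pass therefore requires that a
deficient step occurs and that the first such step raises no alarm. Whether a
step is deficient is decided before its nodes are drawn. It thus suffices to
bound the probability that a given deficient step raises no alarm.

Such a step is nonzero. Define
\[
e(t)=s^T\big(g(y+ts)-g-tHs\big)\quad\text{and}\quad\theta=\half\sigma\|s\|^3.
\]
Any node with $e(t)>\theta$ raises an alarm, so we may assume that
$e(1)\le\theta$. We have
$f(y+s)-f(y)=g^Ts+\half s^THs+\int_0^1e(t)\,dt$, and so \eqref{step} and
\eqref{deficient} give
\[
\int_0^1(e(t)-\theta)\,dt>\tfrac16\sigma\|s\|^3.
\]
Since $e(0)=0$, the set $W=\{t\in[0,1]\mid e(t)>\theta\}$ is a disjoint union
of open intervals at whose endpoints $e=\theta$. Let $w_1,w_2,\ldots$ be their
lengths. The derivative $e'$ is Lipschitz continuous with constant $L\|s\|^3$.
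By the error bound for the trapezoidal rule, the integral of $e-\theta$ over
the $l$-th interval is at most $L\|s\|^3w_l^3/12$. Consequently
\[
\sum_lw_l^3>2\sigma/L>2^{-j}.
\]
As $\sum_lw_l\le1$, some $w_l$ exceeds $2^{-j/2}$, and its interval contains a
deterministic node when $m\ge2^{j/2}$. Also $\sum_lw_l>2^{-j/3}$, so $m-1$
uniform nodes all miss $W$ with probability at most $\exp(-(m-1)2^{-j/3})$.
\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $\kappa_0$ such that, in any dimension, for all
$L\ge1$, $D>0$ and $f\in\calF(L,D)$, the evaluation points of \al{PAR2} satisfy
\begin{equation}\label{upper-bd}
\E\Big[\sum_{k=0}^\infty\chi(x_k)^3\Big]\le\kappa_0\big(L^2D+\ell^{\alpha}\big).
\end{equation}
Here $\alpha=4/3$ for the deterministic version, for which the expectation can
be dropped, and $\alpha=6/5$ for the randomized version.
\end{theorem}

\begin{proof}
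Let $i_*=\lceil\log_2L\rceil\le\ell$ and $B=\max[12L^2D,\ell^\alpha]\ge1$. Let
$J_*$ be the least integer with $4^{J_*}\ge B$, and consider a round
$J\ge J_*$. It starts with $i\ge i_*$, because $2^{(2-\beta)J}\ge\ell$. By
Lemma~\ref{outcome}(i), an alarm implies that $i-j<i_*$, so $a\le i_*$
throughout the round. The round can therefore end only if a walk with $i=i_*$
passes.

For such a walk, $2^j\sigma=2^{i_*}\ge L$ and
\[
3\sigma^2D=3\cdot4^{i_*-j}D\le12L^2D\,4^{-j}\le4^{J-j}=b,
\]
so Lemma~\ref{outcome}(ii) applies. In the deterministic version, the round
never ends. In the randomized version, each $j$ is used at most once with
$i=i_*$. Given that the round is started, it ends with probability at most
\[
\sum_{j=0}^Je^{-3(1+\min[j,J-j])}\le\frac2{e^3-1}<\frac18.
\]
In both versions, round $J_*+u$ is thus started with probability at most
$8^{-u}$. By Lemma~\ref{cost}, and counting $x_0$, the expected total cost is
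at most
\[
1+3000\Big(\sum_{J<J_*}4^J+4^{J_*}\sum_{u\ge0}2^{-u}\Big)
\le1+7000\cdot4^{J_*}\le1+28000\,B.\qedhere
\]
\end{proof}

\noindent Comments:
\begin{enumerate}
\item By \eqref{chi-dom}, the deterministic version satisfies \eqref{avg} with
the constant \eqref{best}. It also bounds the sum of
$\min[1,\|g(x_k)\|]^{3/2}$. Its smallest gradient norm is therefore
$\calO(k^{-2/3})$, as in \cite{GJT}, against $\calO(k^{-1/2})$ in \cite{GT}.
We do not claim that the constant is optimal for the gradient alone.
\item With function values, \eqref{deficient} can be checked directly. Start
from $\sigma=1$ and evaluate only at $y+s$. Reject the step and double $\sigma$
if it is deficient or if \eqref{test} fails at $t=1$; accept it otherwise. By
AS.2, no step is rejected once $\sigma\ge L$. So there are at most $\ell$
rejections, and $\sigma\le2L$. An accepted step has
$\chi(y+s)\le4\sigma\|s\|$ and lowers $f$ by at least
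$(\sigma\|s\|)^3/(12L^2)$. This variant of the usual adaptive regularization
method thus ensures
\begin{equation}\label{with-f}
\sum_{k=0}^\infty\chi(x_k)^3\le1+\ell+768\,L^2D.
\end{equation}
\end{enumerate}

\section{Lower bounds for all OFFO algorithms}\label{lower-s}

We fix a nondecreasing $C^\infty$ function $\psi$ which vanishes on
$(-\infty,0]$ and satisfies $\psi(1-t)=1-\psi(t)$. Let $\kappa_\psi\ge1$ bound
the absolute values of its first three derivatives. All functions in this
section are univariate and of class $C^\infty$. The proofs are unchanged if the
algorithm receives the derivatives of every positive order.

\subsection{The exponent and the leading term}

The example of \cite[Theorem~3.4]{GT} is built for \al{ASTR2}. The following
one applies to any deterministic OFFO algorithm, even one designed for the
given $L$ and $D$.

\begin{theorem}\label{leading}
Consider a deterministic OFFO algorithm, $L\ge1$ and $D>0$. Let
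$\epsilon\in(0,1]$ be small enough that
\[
K=\Big\lfloor\frac{L^2D}{768\,\kappa_\psi^2\,\epsilon^3}\Big\rfloor\ge1.
\]
Then there is a univariate $f\in\calF(L,D)$ with $|f''|\le8\kappa_\psi$ such
that, for all $r>0$,
\begin{equation}\label{leading-bd}
\sum_{k=0}^\infty\hphi(x_k)^r\ge K\epsilon^r
\ge\frac{L^2D}{1536\,\kappa_\psi^2}\,\epsilon^{r-3}.
\end{equation}
\end{theorem}

\begin{proof}
Define three profiles on $[0,1]$ by
\[
P_0(t)=-2-t+\psi(2t),\quad P_1(t)=-2-t+\psi(2t-1),\quad
P_*(t)=-2-t+\psi(t)+2\psi'(t).
\]
At both endpoints, each has value $-2$, slope $-1$ and zero higher derivatives.
Any assignment of profiles to the cells $[l,l+1)$, $l\in\mathbb Z$, therefore
defines a $C^\infty$ function $P$ on $\R$, and $|P'|,|P''|\le4\kappa_\psi$. Note
also that
\[
-3\le P_0,P_1\le-1,\qquad P_*\ge-3,\qquad\int_0^1P_*(t)\,dt=0,
\]
that $P_1'=-1$ on $[0,\half]$, and that $P_0'=-1$ on $[\half,1]$. We set
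\[
\delta=\frac{8\kappa_\psi\epsilon}{L}\quad\text{and}\quad
f(x)=2\epsilon\delta^2\int_0^{x/\delta}P(z)\,dz,
\]
so that $|f''|\le8\kappa_\psi$ and $|f'''|\le L$.

The derivatives of $f$ at $x$ depend only on the profile of the cell containing
$x/\delta$. We may thus choose the profiles while running the algorithm. When
$x_k/\delta$ falls in a cell for the first time, give that cell the profile
$P_1$ if the point is in its left half, and $P_0$ otherwise. Then
$f''(x_k)=-2\epsilon$, and $\hphi(x_k)\ge\epsilon$ by \eqref{phi-lambda}. Stop
if $K$ cells have been assigned, and continue forever otherwise. Finally, give
the profile $P_*$ to all remaining cells.

In the integral defining $f$, a complete $P_*$ cell contributes zero. Each of
the at most $K$ other complete cells contributes at least $-3$, and so does the
one incomplete cell. (For $x<0$, use $-\int_t^1P_*=\int_0^tP_*\ge-3$.) Hence
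$f\ge-6\epsilon\delta^2(K+1)\ge-12K\epsilon\delta^2\ge-D$, and
$f\in\calF(L,D)$.

If $K$ cells were assigned, \eqref{leading-bd} follows. Otherwise all
evaluations occur in $P_0$ or $P_1$ cells, where $|f'|\ge2\epsilon\delta$. As
$f''$ is bounded, $\hphi(x_k)$ is then bounded away from zero and the sum is
infinite.
\end{proof}

Taking $r=3$ shows that the term $L^2D$ is necessary. Letting $\epsilon$ tend to
zero shows that, for $r<3$, the sum admits no bound in terms of $D$ and the
Lipschitz constants of the gradient and Hessian. The theorem concerns the sum
only: it does not say that the best iterate converges slowly.

\subsection{The logarithmic term}

We now let the algorithm see only the derivatives of $-x^2$. The first lemma
makes this function bounded below by inserting steps. The larger the Lipschitz
constant, the narrower these steps can be.

\begin{lemma}\label{stairs}
Let $N,i\ge0$ be integers and write $\Lambda_u=2^u/(16\kappa_\psi)$. For each
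integer $l\ge N-i-1$, cut $(2^l,2^{l+1})$ into $k_l$ equal open cells and select
$r_l\ge1$ of them. Suppose that $\{k_l\}$ is bounded and that
\begin{equation}\label{cells}
k_l^3/r_l\le\Lambda_{l+i}.
\end{equation}
Then there is $f\in\calF(2^i,4^{N-i})$, with bounded Hessian, whose derivatives
of all positive orders equal those of $-x^2$ whenever $|x|$ is not in a selected
cell.
\end{lemma}

\begin{proof}
For each selected cell $(z,z+2^l/k_l)$ in $(2^l,2^{l+1})$, add to $-x^2$ the term
\[
\frac{4^{l+2}}{r_l}\,\psi\Big(\frac{k_l(|x|-z)}{2^l}\Big),
\]
and call the result $f$. The added sum is locally finite and vanishes near the
origin. The derivatives of each term vanish unless $|x|$ lies in its cell. Thus
\[
|f''|\le2+16\kappa_\psi\max_lk_l^2\quad\text{and}\quad
|f'''|\le\sup_l\frac{16\kappa_\psi k_l^3}{r_l2^l}\le2^i.
\]
If $|x|\le2^{N-i}$, then $f(x)\ge-x^2\ge-4^{N-i}$. Otherwise
$2^{l+1}\le|x|\le2^{l+2}$ for some $l\ge N-i-1$. The $r_l$ terms of index $l$
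then add up to $4^{l+2}\ge x^2$, so that $f(x)\ge0=f(0)$.
\end{proof}

For fixed $N$, all these classes have the same value $L^2D=4^N$. An algorithm
must nevertheless divide its evaluations among them.

\begin{lemma}\label{scales}
Consider a deterministic or randomized OFFO algorithm, with $\beta$ given by
\eqref{exps}. Let $p\ge1$ and $N$ be integers with $2^N\ge32\kappa_\psi$, let
$c=1/(240\kappa_\psi)$, and suppose that
$K=\lfloor c\,p\,2^{\beta N}\rfloor\ge1$. Then there are
$i\in\{0,\ldots,p-1\}$ and a univariate $f\in\calF(2^i,4^{N-i})$ with bounded
Hessian such that $f''(x_k)=-2$ for all $k<K$. In the randomized case, this
holds with probability at least $\half$.
\end{lemma}

\begin{proof}
Run the algorithm on $-x^2$ for $K$ evaluations. Let $q_l$ be the expected
number of these with $2^l<|x_k|<2^{l+1}$, so that $\sum_lq_l\le K$. Define
\[
V_i=\sum_{l\ge N-i-1}q_l\,\Lambda_{l+i}^{-\beta}.
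\]
Exchanging the sums gives
\[
\sum_{i=0}^{p-1}V_i\le K\sum_{u\ge N-1}\Lambda_u^{-\beta}
=K\,\frac{(32\kappa_\psi)^\beta\,2^{-\beta N}}{1-2^{-\beta}}
\le30\kappa_\psi K\,2^{-\beta N}\le\frac p8.
\]
We fix $i$ with $V_i\le\frac18$, and note that $\Lambda_{l+i}\ge1$ for all
$l\ge N-i-1$.

In the deterministic case, $q_l$ is an integer and
$q_l\le\frac18\Lambda_{l+i}^{1/2}$. If $q_l=0$, take $k_l=r_l=1$. Otherwise take
$k_l=2q_l$ and select $r_l=q_l$ cells which contain no $|x_k|$ with $k<K$. Then
$k_l^3/r_l=\max[1,8q_l^2]$, and \eqref{cells} holds.

In the randomized case, take
$k_l=\min\big[\lfloor\Lambda_{l+i}^{1/3}\rfloor,4K\big]$ and $r_l=1$, so that
\eqref{cells} holds again. For each $l$, select the cell uniformly and
independently of the algorithm's seed. The probability that some $|x_k|$ with
$k<K$ lies in a selected cell is at most
\[
\sum_{l\ge N-i-1}\frac{q_l}{k_l}
\le\sum_{l\ge N-i-1}q_l\Big(2\Lambda_{l+i}^{-1/3}+\frac1{4K}\Big)
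\le2V_i+\frac14\le\frac12.
\]
By Fubini's theorem, the same bound holds for some fixed selection.

In both cases, let $f$ be given by Lemma~\ref{stairs}. Whenever the run on
$-x^2$ avoids the selected cells, induction on $k$ shows that the run on $f$ has
the same first $K$ points and receives the same derivatives.
\end{proof}

\begin{theorem}\label{additive}
Let $\kappa>0$ and let $\rho$ be nondecreasing. Suppose that an OFFO algorithm
ensures
\[
\E[S]\le\kappa L^2D+\rho(L)
\]
for all $L\ge1$, all $D>0$ and all univariate $f\in\calF(L,D)$ with bounded
Hessian. Then
\[
\liminf_{L\to\infty}\frac{\rho(L)}{(\log L)^\alpha}>0,
\]
where $\alpha=4/3$ if the algorithm is deterministic and $\alpha=6/5$ if it is
randomized.
\end{theorem}

\begin{proof}
Let $p=\lfloor\log_2(2L)\rfloor$, and let $N$ be the largest integer such that
$2^{(2-\beta)N}\le cp/(8\kappa)$. For large $L$, Lemma~\ref{scales} applies. By
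\eqref{phi-lambda}, the function it provides has
$\E[S]\ge K/2\ge\frac14cp\,2^{\beta N}\ge2\kappa4^N$. Since $2^i\le L$, our
assumption gives $\E[S]\le\kappa4^N+\rho(L)$. By the maximality of $N$,
\[
\rho(L)\ge\kappa4^N\ge\frac\kappa4\Big(\frac{cp}{8\kappa}\Big)^{2/(2-\beta)}.
\qedhere
\]
\end{proof}

Both exponents in \eqref{upper-bd} are therefore exact. In particular, no OFFO
algorithm, even randomized, satisfies \eqref{with-f} up to a constant factor.

We note two limits of this result. The logarithmic term dominates only when
$L^2D$ is small compared with $\ell^\alpha$. This is the regime of badly scaled
problems, since replacing $f(x)$ by $t^{-2}f(tx)$ multiplies $L$ by $t$ and
preserves $L^2D$. Also, the Hessians in Lemma~\ref{scales} are bounded, but not
uniformly, so the theorem concerns bounds expressed in $L$ and $D$ alone.

\section{The average bound for two existing methods}\label{other-s}

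\subsection{The Adagrad-like \al{ASTR2} algorithm}

We only need to recall one branch of \al{ASTR2}. As long as all its iterates
satisfy $\|g(x_k)\|^2<\phi(x_k)^3\le1$, it reduces the quadratic Taylor model in
a ball of radius
\begin{equation}\label{astr}
\Delta_k=\phi(x_k)\Big(\varsigma+\sum_{j=0}^k\phi(x_j)^3\Big)^{-\nu}
\end{equation}
and accepts the step. Here $\varsigma>0$ and $\nu\in(0,1)$ are parameters, and
we use the largest scaling factor allowed by \cite[(3.2)]{GT}. We take the step
to be the global minimizer of the model in the ball, which is admissible for all
values of the remaining parameters.

\begin{theorem}\label{astr-thm}
For each $\varsigma>0$ and $\nu\in(0,1)$, there are $\omega,C>0$ and $L\ge1$ for
which this version of \al{ASTR2} behaves as follows, on functions of two
variables with $\|H(x)\|\le L$ for all $x$.
\begin{itemize}
\item[(i)] If $\nu>\half$, there is $f\in\calF(L,C)$ such that
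$\lambda_{\min}(H(x_k))=-2\omega$ for all $k\ge0$.
\item[(ii)] If $\nu\le\half$, then for each $K\ge1$ there is
$f\in\calF\big(L,C\sum_{k=1}^Kk^{-2\nu}\big)$ such that $S\ge\omega^3K$.
\end{itemize}
\end{theorem}

\begin{proof}
The iterates will slide along a ridge. Choose $\omega\in(0,\half]$ with
$16\omega<\varsigma^{2\nu}$, and set
\[
r_k=2\omega\big(\varsigma+(k+1)\omega^3\big)^{-\nu},\quad
\gamma_k=2\omega r_k,\quad g_k=(-\gamma_k,0)^T,\quad
H_k=\operatorname{diag}(0,-2\omega).
\]
Then $\gamma_k^2\le16\omega^4\varsigma^{-2\nu}<\omega^3$. By \eqref{phi-lambda},
the measure $\phi_k$ defined by $g_k$ and $H_k$ lies in $[\omega,2\omega]$.
These data therefore select the branch \eqref{astr}, with
$r_k/16\le\Delta_k\le r_k$. Among feasible steps with first component $d$, the
largest model decrease is $\gamma_kd+\omega(\Delta_k^2-d^2)$. It is strictly
increasing on $[-\Delta_k,\Delta_k]$, because $\gamma_k\ge2\omega\Delta_k$. The
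step is thus $(\Delta_k,0)^T$.

Let $u_0=0$ and $u_{k+1}=u_k+\Delta_k$. As $\nu<1$, we have $u_k\to\infty$.
Define $h$ by $h(0)=0$, $h'(u)=-\gamma_0$ for $u\le0$, and
\[
h'(u)=-\gamma_k+(\gamma_k-\gamma_{k+1})\,\psi\Big(\frac{u-u_k}{\Delta_k}\Big)
\quad\text{for }u\in[u_k,u_{k+1}].
\]
The function $f(u,z)=h(u)+2\omega\cos z$ has gradient $g_k$ and Hessian $H_k$ at
$(u_k,0)$, so these points are the iterates. We have
$\gamma_k-\gamma_{k+1}=\calO((k+1)^{-1-\nu})$ and
$1/\Delta_k=\calO((k+1)^\nu)$. Hence $h''$ and $h'''$ are bounded. On
$[u_k,u_{k+1}]$, the function $h$ decreases by at most
$\gamma_kr_k=\calO((k+1)^{-2\nu})$. This is summable if $\nu>\half$, which
proves (i).

For (ii), keep $h$ up to $u_K$ and set $h'(u)=-\gamma_K(1-\psi(u-u_K))$ for
$u\ge u_K$. The first $K$ iterates are unchanged, and the additional decrease is
at most $\gamma_0$.
\end{proof}

For fixed Lipschitz constants and large $D$, the constant in \eqref{avg} for
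\al{ASTR2} is thus at least of order $D^{1/(1-2\nu)}$ if $\nu<\half$, and at
least exponential in $D$ if $\nu=\half$. It is infinite if $\nu>\half$. The
proof in \cite{GT} bounds a sum $b_k$ through an upper bound on $b_k^{1-2\nu}$,
a step which requires $\nu<\half$. Our example does not contradict the theorem
of \cite{GT} in that range, which contains the value $\nu=\frac13$ used there
for illustration.

\subsection{A standard trust-region method}

Fix $\eta\in(0,1)$ and consider the following instance of the basic method of
\cite{ConnGT}, started with $\Delta_0=1$. The step $s_k$ is a global minimizer
of $q_k(s)=g(x_k)^Ts+\half s^TH(x_k)s$ on $\|s\|\le\Delta_k$. If
$f(x_k)-f(x_k+s_k)\ge-\eta\,q_k(s_k)$, then $x_{k+1}=x_k+s_k$ and
$\Delta_{k+1}=\min[1,2\Delta_k]$. Otherwise $x_{k+1}=x_k$ and
$\Delta_{k+1}=\half\Delta_k$. We set $S_k=\sum_{j<k}\hphi(x_j)^3$, counting all
iterations, since each requires an evaluation.

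\begin{theorem}\label{tr-thm}
For this method and $f\in\calF(L,D)$, we have $S_k=\calO(\log(2k))$, with a
constant depending only on $L$, $D$ and $\eta$. Conversely, there is an absolute
constant $C$ such that, for infinitely many $k$, some univariate
$f\in\calF(C,C)$ with $|f''|\le C$ gives $S_k\ge\frac15\log_2k$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $\phi_j=\phi(x_j)$. A minimizer $d$ of $q_j$ in a ball
centred at the origin has $g(x_j)^Td\le0$, so $q_j(td)\le t^2q_j(d)$ for
$t\in[0,1]$. The largest model decrease in radius $\Delta$ is therefore at least
$\Delta^2\phi_j$ if $\Delta\le1$, and at most $\Delta^2\phi_j$ if $\Delta\ge1$.

We show by induction that $\Delta_j\ge c_0\hphi_j$, where $c_0=(1-\eta)/(3+L)$.
This is clear whenever $\Delta_j=1$. A rejection implies
$(1-\eta)\Delta_j^2\phi_j<L\Delta_j^3/6$, and so
$\Delta_{j+1}\ge c_0\hphi_{j+1}$. After an acceptance, AS.2 and $q_j(s_j)\le0$
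give
\[
\phi_{j+1}\le\max_{\|d\|\le1}\big[q_j(s_j)-q_j(s_j+d)\big]+L\Delta_j
\le(1+\Delta_j)^2\phi_j+L\Delta_j.
\]
Hence $\hphi_{j+1}\le\hphi_j+(3+L)\Delta_j$ and $c_0\hphi_{j+1}\le2\Delta_j$,
which completes the induction.

An accepted step thus lowers $f$ by at least $\eta c_0^2\hphi_j^3$. At a point
with $\hphi_j\ge1/k$, a step is accepted after at most $\log_2(k/c_0)$
rejections. The other iterates contribute at most one to $S_k$. Therefore
$S_k\le1+(1+\log_2(k/c_0))D/(\eta c_0^2)$.

\emph{Lower bound.} We use Hermite interpolation, in the manner of \cite{CGT22}.
Let $N\ge2$ and $M=8^N+2^N$, and divide $[0,4M]$ into $M$ blocks of length four.
Split each block into one interval of length two, followed by $2N+2$ short
intervals of lengths
\[
\tfrac12,\tfrac14,\ldots,2^{-N},2^{-N},2^{-N},2^{-N},\ldots,\tfrac14,\tfrac12,
\]
which add up to two. We prescribe a function $\Psi$ at the endpoints of these
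intervals, with $\Psi(0)=0$, as follows.
\begin{itemize}
\item At multiples of four, $\Psi'=-1$ and $\Psi''=-2$. The value of $\Psi$
drops by $6\eta$ across each long interval.
\item At the left end of a short interval of length $h$, $\Psi'=-h^2$ and
$\Psi''=h$. The value of $\Psi$ drops by $\eta h^3/2$ across that interval.
\end{itemize}
The drop across a block is then less than $7\eta$. Append a unit interval at
each end of $[0,4M]$, with no drop and with zero derivatives at its outer
endpoint. Interpolate by a quintic on each interval, and extend by constants.

On an interval of length $h$, the prescribed drop, slopes and second derivatives
are $\calO(h^3)$, $\calO(h^2)$ and $\calO(h)$, with absolute constants.
Rescaling the interval to $[0,1]$ shows that $\Psi'$, $\Psi''$ and $\Psi'''$ are
bounded on it by an absolute constant. With $\delta=2^{-N}$, the function
$f(x)=\delta^3\Psi(x/\delta)$ therefore lies in $\calF(C,C)$ and has
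$|f''|\le C$, for an absolute $C$.

We follow the method in the variable $x/\delta$, in which the maximal radius is
$2^N$. Suppose that it is at the start of one of the first $8^N$ blocks with
this radius. For a radius $r$, the step is $r$ and the predicted decrease is
$r+r^2$. If $r\in\{2^N,\ldots,8,4\}$, the trial point is the start of a later
block and the actual decrease is less than $7\eta r/4$. These $N-1$ steps are
rejected. The step $r=2$ is accepted. On each short interval, the Newton step
has length $h$, predicts the decrease $h^3/2$ and is accepted. The method thus
reaches the next block after $3N+2$ iterations, with radius $2^N$ again.

In $N$ of these iterations, the iterate is the start of the block, where
$f''=-2\delta$ and $\hphi\ge\delta$. For $k=(3N+2)8^N$, we conclude that
$S_k\ge8^NN\delta^3=N\ge\frac15\log_2k$.
\end{proof}

In each block, $N$ trial points are also starts of blocks. The lower bound is
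therefore the same if the sum is taken over trial points. The example exploits
the growth of the radius after interior steps, and we make no claim for rules
which tie the radius to the step length.

\section{Conclusions}\label{concl-s}

A deterministic algorithm can satisfy the average bound \eqref{avg} with the
leading constant $L^2D$ while knowing neither $L$, nor $D$, nor any value of the
objective. Neither this term nor the cube can be improved by a deterministic
OFFO algorithm. The smallest term which can accompany it is of order
$\log^{4/3}(2L)$, or $\log^{6/5}(2L)$ with randomization, and both exceed what
is needed with function values. Neither the Adagrad-like \al{ASTR2} nor the
trust-region method of Section~\ref{other-s} attains such a bound.

The \al{PAR2} algorithm was designed to match the lower bounds. It restarts
often and tries very large regularization weights, and we do not propose it as
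a practical method. We do not know whether \eqref{best} can be achieved by an
OFFO algorithm which, like \al{ASTR2}, accepts every step.

\end{document}
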